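# WHEN THE SECOND PROXIMAL STEP DESTROYS CONVERGENCE: REGULARIZED EXTRAGRADIENT-TYPE DYNAMICS AND NON-OBTUSE POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent regularized dynamical system for monotone equilibrium problems takes two proximal steps with the same frozen bifunction. Its convergence theory requires a vanishing stepsize. We ask on which feasible sets the system converges with every constant stepsize, for monotone Lipschitz variational inequalities in $\mathbb R^n$ with slowly vanishing Tikhonov regularization. The one-step system does so on every closed convex set.

For the two-step system, a polyhedron has this property if and only if none of its dihedral angles is obtuse. On every other polyhedron, an affine strongly monotone operator keeps an open set of trajectories away from the solution whenever the regularization is small enough.

For a general closed convex set $C$, all products $C\times\mathbb R^k$ have the property if and only if $C$ is a non-obtuse polyhedron. Otherwise, on one of these products, a strongly monotone Lipschitz operator gives the unregularized system an attracting periodic orbit, and small regularization does not restore convergence.

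**Keywords:** equilibrium problem, dynamical system, regularization, non-obtuse polyhedron, limit cycle.

## 1. INTRODUCTION

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $f$ be a monotone equilibrium bifunction. To find $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$, Ha [1] proposed the system

$$z=\operatorname{prox}_{\lambda(f(x,\cdot)+\alpha g(x,\cdot))}(x),\qquad y=\operatorname{prox}_{\lambda(f(x,\cdot)+\alpha g(z,\cdot))}(z),\qquad \dot x=y-x,$$

where $g$ is a regularizing bifunction. The convergence theorem of [1] assumes that $\alpha(t)\to0$ and $\lambda(t)/\alpha(t)\to0$. Unlike the classical extragradient step, the second step here starts from $z$ and keeps $f$ frozen at $x$.

We take $f(x,y)=\langle F(x),y-x\rangle$ and, as in both examples of [1], $g(x,y)=\langle x,y-x\rangle$. With $P$ the projection onto $C$, the system becomes

$$\begin{cases}z=P\big(x-\lambda(F(x)+\alpha(t)x)\big),\\ y=P\big(z-\lambda(F(x)+\alpha(t)z)\big),\\ \dot x=y-x,\quad x(0)\in C.\end{cases}\tag{1}$$

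Its predecessor, the one-step system of Anh, Hai and Dung [2], reads

$$\dot x=P\big(x-s(t)(F(x)+\alpha(t)x)\big)-x,\qquad x(0)\in C.\tag{2}$$

The one-step system needs no small stepsize. For $\alpha=0$, constant $s$ and strictly monotone $F$, this is known from the work of Liang [3] and Xia [4], and it rests on Fukushima's gap function [5]. Tikhonov-regularized forward-backward flows with cocoercive operators were studied in [6]. It is therefore natural to ask whether (1) inherits this freedom: *on which feasible sets does (1) converge with every constant stepsize?*

We show that a polyhedron has this property exactly when it has no obtuse dihedral angle. Among all closed convex sets, these polyhedra are the only ones that have the property after any number of free variables is added. Thus the second step is either redundant, because it only changes the stepsize, or it can destroy a convergence that the first step alone guarantees.

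The sufficiency part uses known ideas. Non-obtuse polyhedra go back to Coxeter [7], and Lemma 3.1 below is a relative of the face-invariance theorem of González-Sanz, Nutz and Riveros Valdevenito [8] for projection curves. Our contribution is the necessity part, for which we know of no earlier result. Two of its ideas have precedents. Hofbauer and Sandholm [9] used integrability of a learning rule to prove convergence in monotone games, and gave a non-integrable rule that cycles. Kharitenko and Scherer [10] built destabilizing monotone nonlinearities for linear discrete-time systems by raising the dimension. Here we prove that integrability of the two-step map forces $C$ to be a non-obtuse polyhedron, and that every failure of integrability produces an attracting cycle once free variables are added.

Section 2 collects the tools. Section 3 proves convergence on non-obtuse polyhedra, and then failure on the remaining polyhedra and on general sets. Section 4 gives examples.

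## 2. PRELIMINARIES

We write $N(z)$ for the normal cone of $C$ at $z$. Recall that $u-P(u)\in N(P(u))$, and that

$$\nu\in N(P(w))\iff P(w+t\nu)=P(w)\ \text{ for all }t\ge0.\tag{3}$$

For Lipschitz $F$, systems (1) and (2) have unique global solutions. These remain in $C$, since $x(t)$ is an average of $x(0)$ and points of $C$. We put

$$T(x,v)=P\big(P(x+v)+v\big).$$

This map is $1$-Lipschitz in $x$ and $2$-Lipschitz in $v$.

**Definition 2.1.** The set $C$ is a *non-obtuse polyhedron* if
$$C=\{x\in\operatorname{aff}C:\langle\nu_i,x\rangle\le c_i,\ i=1,\dots,m\},\qquad m\ge0,$$
where the $\nu_i$ are unit vectors parallel to $\operatorname{aff}C$ and $\langle\nu_i,\nu_j\rangle\le0$ for $i\ne j$.

The following classical fact relates this definition to dihedral angles.

**Lemma 2.1.** *A polyhedron is non-obtuse if the outward normals of any two adjacent facets have nonpositive inner product.*

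*Proof.* Within its hyperplane, the $i$-th facet is cut out by the inequalities of the adjacent facets. So the projection $x+t\nu_i$ of any $x\in C$ onto this hyperplane lies in $C$. For $x$ in the relative interior of another facet, say the $j$-th, we have $t>0$, and hence $\langle\nu_j,\nu_i\rangle\le0$. ■

**Lemma 2.2.** ([11, Section 12.2], [2, Lemma 2.4]) *Let $F$ be monotone and Lipschitz, and let $\hat x$ be the minimum-norm solution of its variational inequality on $C$. For $\alpha>0$, let $x_\alpha$ be the solution for $F+\alpha I$. Then $\|x_\alpha\|\le\|\hat x\|$, $\|x_\alpha-x_{\alpha'}\|\le\|\hat x\|\,|\alpha-\alpha'|/\alpha$, and $x_\alpha\to\hat x$ as $\alpha\to0$.*

We also use three classical theorems.

- A finite convex function has a second-order expansion almost everywhere (Alexandrov).
- Its subdifferential at $z$ is the convex hull of the limits of gradients at points tending to $z$ outside any given null set [12, Theorem 2.5.1].
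- A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant (Kirszbraun).

## 3. THE DYNAMICAL SYSTEM WITH A CONSTANT STEPSIZE

**Assumption 3.1.**

(A1) $F$ is monotone and Lipschitz, and its variational inequality on $C$ is solvable, with minimum-norm solution $\hat x$.

(A2) $\lambda>0$ is constant, and $\alpha>0$ is continuously differentiable with $\alpha\to0$, $\int_0^\infty\alpha=\infty$ and $\dot\alpha/\alpha^2\to0$.

For constant $\lambda$, (A2) is condition (B4) of [1] without the requirement $\lambda/\alpha\to0$.

### 3.1. Convergence on non-obtuse polyhedra

**Lemma 3.1.** *If $C$ is a non-obtuse polyhedron and $\lambda\alpha\le1$, then (1) coincides with (2) for $s=\lambda(2-\lambda\alpha)$.*

*Proof.* Let $w\in\operatorname{aff}C$. Then $w-P(w)$ is a nonnegative combination of the normals active at $P(w)$. If constraint $i$ is inactive there, it follows that $\langle\nu_i,w\rangle\le\langle\nu_i,P(w)\rangle<c_i$.

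Put $\beta=\lambda\alpha$ and
$$w=z+(1-\beta)(z-x),\qquad \nu=x-\lambda(F(x)+\alpha x)-z\in N(z).$$
If constraint $i$ is active at $z$, then $\langle\nu_i,w\rangle\ge c_i$, so it is also active at $P(w)$. Hence $\nu\in N(P(w))$. Finally,
$$z-\lambda(F(x)+\alpha z)=w+\nu,\qquad x-s(F(x)+\alpha x)=w+(2-\beta)\nu.$$
By (3), these two points have the same projection. ■

The next lemma applies the Lyapunov function of [4, 5] along the Tikhonov path.

**Lemma 3.2.** *Let $C$ be any closed convex set and let Assumption 3.1 hold. Suppose that $s$ is continuously differentiable, lies between two positive constants, and satisfies $\dot s=o(\alpha)$. Then every trajectory of (2) converges to $\hat x$.*

*Proof.* Put $v=-s(F(x)+\alpha x)$, $y=P(x+v)$, $d=y-x$, $\nu=v-d\in N(y)$ and $e=x-x_{\alpha(t)}$. The function
$$G(x,v)=\max_{c\in C}\{\langle v,c-x\rangle-\tfrac12\|c-x\|^2\}=\langle\nu,d\rangle+\tfrac12\|d\|^2$$
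has $\nabla_vG=d$ and $\nabla_xG=-\nu$. Also $\langle\nu,d\rangle\ge0$.

Let $V=G+\frac12\|e\|^2$ and $Q=\langle\nu-e,d\rangle$. By monotonicity,
$$Q=\langle\nu,y-x_\alpha\rangle-\langle v,e\rangle\ge s\alpha\|e\|^2.$$
Since $V=Q+\frac12\|d+e\|^2\le Q+\|d\|^2+\|e\|^2$, we obtain
$$Q+s\alpha\|d\|^2\ge \frac{s\alpha}{1+s\alpha}V.$$

Almost everywhere $\langle\dot x,\frac{d}{dt}F(x)\rangle\ge0$, and therefore
$$\dot V=\langle d,\dot v\rangle-Q-\langle e,\tfrac{d}{dt}x_{\alpha}\rangle\le-Q-s\alpha\|d\|^2+\frac{\dot s}{s}\langle d,v\rangle+s|\dot\alpha|\|d\|\|x\|+\frac{|\dot\alpha|}{\alpha}\|\hat x\|\|e\|.$$
Here $0\le\langle d,v\rangle\le2V$, both $\|d\|$ and $\|e\|$ are at most $\sqrt{2V}$, and $\|x\|\le\|e\|+\|\hat x\|$. So $\dot V\le-c\alpha V+o(\alpha)$ for some $c>0$ and all large $t$. Since $\int\alpha=\infty$, we get $V\to0$, and Lemma 2.2 completes the proof. ■

**Theorem 3.1.** *If $C$ is a non-obtuse polyhedron and Assumption 3.1 holds, then every trajectory of (1) converges to $\hat x$.*

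*Proof.* For large $t$ we have $\lambda\alpha\le1$. From then on, apply Lemmas 3.1 and 3.2 with $s=\lambda(2-\lambda\alpha)\in[\lambda,2\lambda]$. ■

### 3.2. Failure on all other polyhedra

For a strongly monotone Lipschitz operator $A$, put
$$\Phi(x)=T(x,-A(x))-x.$$
This is the vector field of (1) for $F=A/\lambda$ and $\alpha=0$. An *$\eta$-solution* is an absolutely continuous curve in $C$ with $\|\dot x-\Phi(x)\|\le\eta$ almost everywhere.

We say that $A$ has a *trap* if there are $\eta>0$, a nonempty relatively open set $U\subset C$ and a compact set $K\subset C$ with two properties: every $\eta$-solution starting in $U$ remains in $K$, and $K$ does not contain the solution of the variational inequality for $A$.

**Lemma 3.3.** *If $A$ has a trap, there is $\beta_0>0$ with the following property. For every $\lambda>0$ and every continuous $\alpha$ with $0\le\lambda\alpha(t)\le\beta_0$, the trajectories of (1) for $F=A/\lambda$ that start in $U$ remain in $K$. In particular, they do not converge to the solution.*

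*Proof.* In (1) we have $\|y-T(x,-A(x))\|\le\lambda\alpha(\|x\|+\|z\|)$. For small $\beta_0$, a trajectory is therefore an $\eta$-solution as long as it is within distance $1$ of $K$. Hence it cannot leave $K$. ■

When constructing traps we may translate, rotate and dilate $C$. We may also assume that $C$ has interior points: we build $A$ along $\operatorname{aff}C$ and extend it by the identity in the orthogonal directions, which $P$ ignores.

**Theorem 3.2.** *On every polyhedron with an obtuse dihedral angle, some affine strongly monotone operator has a trap.*

*Proof.* Place the origin in the relative interior of the face carrying the obtuse angle. Near the origin, $C$ coincides with $W\times\mathbb R^{n-2}$, where $W$ is the planar cone spanned by $e_1=(1,0)$ and $\tau=(\cos\varphi,\sin\varphi)$, with $\pi/2<\varphi<\pi$. We first work on $W$. The edge $\mathbb R_+\tau$ has outward normal $\tau^\perp=(-\sin\varphi,\cos\varphi)$, and
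$$P(u)=(u_1^+,0)\quad\text{whenever } u_2\le0\text{ and }\langle u,\tau\rangle\le0.\tag{4}$$

*Step 1: the defect of the second step.* Fix $\bar x=(-a,b)\in\operatorname{int}W$ with $a,b>0$. Put
$$d(v)=T(\bar x,v)-\bar x,\qquad G(v)=\max_{c\in W}\{\langle v,c-\bar x\rangle-\tfrac14\|c-\bar x\|^2\}.$$
The function $G$ is convex and coercive, equals $\|v\|^2$ near $0$, and has $\nabla G(v)=P(\bar x+2v)-\bar x$. We claim that
$$d=\nabla G+\theta e_1,\qquad 0\le\theta\le a,\qquad\theta\not\equiv0,\tag{5}$$
and that $\theta(v)>0$ implies $0<v_1<a$ and $\partial_2G(v)=-b$.

Write $z=P(\bar x+v)$, $\nu=\bar x+v-z$ and $w=2z-\bar x$. Then
$$d-\nabla G=P(w+\nu)-P(w+2\nu),$$
which vanishes if $\nu\in N(P(w))$. That is the case if $z$ is interior. It is also the case if $z=(z_1,0)$ with $z_1>0$, since then $w=(2z_1+a,-b)$.

Now let $z\in\mathbb R_+\tau$, so that $\langle w,\tau^\perp\rangle>0$. If $\langle w,\tau\rangle\ge0$, then $z\neq0$, because $\langle\bar x,\tau\rangle>0$. Moreover $P(w)$ lies on the same edge as $z$, so again $\nu\in N(P(w))$.

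If $\langle w,\tau\rangle<0$, then $w_2<0$. The vector $\nu$ is polar to $W$, so $\nu_1$, $\nu_2$ and $\langle\nu,\tau\rangle$ are nonpositive. Thus (4) applies to $w+\nu$ and $w+2\nu$. It gives $\partial_2G(v)=-b$ and
$$\theta=(w_1+\nu_1)^+-(w_1+2\nu_1)^+\in[0,a],$$
since $w_1=2z_1+a\le a$. If $\theta>0$, then $\nu_1<0$ and $z_1+v_1=w_1+\nu_1>0$. Hence $0<v_1=a+z_1+\nu_1<a$. Finally, $\theta>0$ when $z=0$ and $\nu$ is a small positive multiple of $\tau^\perp$. This proves the claim.

*Step 2: an inner barrier.* Let $J(u_1,u_2)=(-u_2,u_1)$, and consider
$$\dot v=-(J+\kappa I)d(v)+\epsilon(t),\qquad\|\epsilon(t)\|\le\eta_0.\tag{6}$$
For $\epsilon=0$, Step 1 gives
$$\dot G=b\theta-\kappa\langle\nabla G,d\rangle.\tag{7}$$

Choose $v^*$ with $\theta(v^*)>0$, and put $G_1=G(v^*)>0$. First let $\kappa=0$ and $\epsilon=0$, so that $G$ is nondecreasing. A solution staying forever on the closed curve $\{G=G_1\}$ would have $\theta=0$, and so would solve $\dot v=-J\nabla G(v)$. It would then traverse the whole curve, including $v^*$, which is impossible. By compactness, there is $t_1$ such that all solutions starting on this curve have $G(v(t_1))>G_1$.

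By continuous dependence, we can fix small $\kappa>0$ and $\eta_0>0$ such that all solutions of (6) starting on the curve satisfy $G>G_1/2$ on $[0,t_1]$ and $G(v(t_1))>G_1$. A solution starting in $\{G\ge G_1\}$ then never reaches the level $G_1/2$. Indeed, its last preceding visit to the level $G_1$ would contradict these two inequalities.

*Step 3: an outer barrier.* Put $\hat G=G+2a\min\{v_1^+,a\}$. For $\epsilon=0$ and large $\|v\|$, we compute its derivative in three regions.

- Outside the strip $0<v_1<a$, it equals $-\kappa\|\nabla G\|^2<0$.
- In the upper part of the closed strip, $d=\nabla G=2v$. The derivative is at most $-4\kappa\|v\|^2+4av_2<0$.
- In the lower part of the closed strip, (4) gives $d=(v_1+a,-b)$ and $\langle\nabla G,d\rangle>0$. So $\dot v_1\le-b$, and by (7) the derivative is at most $ab-2ab<0$.

On the two boundary lines, both expressions for the derivative agree at almost all times. Fix a large $G_2>G_1+2a^2$. The bounds above are uniformly negative on the compact band $\{G_2\le\hat G\le G_2+1\}$. After decreasing $\eta_0$, the function $\hat G$ decreases in this band along all solutions of (6). Hence solutions starting in the nonempty open set $U_0=\{G>G_1,\ \hat G<G_2\}$ stay in the compact set $K_0=\{G\ge G_1/2,\ \hat G\le G_2\}$, which omits $0$.

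*Step 4: the operator.* Let $A(x)=\omega(J+\kappa I)(x-\bar x)$, whose variational inequality has the solution $\bar x$. If $x$ is an $\eta$-solution, then $v(t)=-A(x(t/\omega))$ solves the equation in (6) with
$$\|\epsilon\|\le(1+\kappa)(\eta+2\|v\|/\omega).$$
For large $\omega$ and small $\eta$, this bound is at most $\eta_0$ near $K_0$, and $A^{-1}(-K_0)\subset\operatorname{int}W$. So $A$ has a trap on $W$.

Extend $A$ by the identity on $\mathbb R^{n-2}$. The corresponding component of $\Phi$ is $x'\mapsto-2x'$, so we obtain a trap on the cone $W\times\mathbb R^{n-2}$. Finally, replace $A$ by $rA(\cdot/r)$, which scales the trap by $r$. For small $r$, all projections used near the trap take place where the cone coincides with $C$. ■

### 3.3. Failure on general convex sets

A curved set need not have any corner. In place of the obtuse angle we use the following rigidity property.

**Lemma 3.4.** *Suppose that $\operatorname{int}C\ne\emptyset$ and that $T(x,\cdot)$ is a gradient field for every $x\in\operatorname{int}C$. Then $C$ is a non-obtuse polyhedron.*

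*Proof.* We may assume that $C\neq\mathbb R^n$.

*Step 1.* Fix $x\in\operatorname{int}C$. Let $\Theta$ and $\Psi$ be potentials of $P$ and $T(x,\cdot)$. Put $z(v)=P(x+v)$ and $\psi(v)=\Theta(z(v)+v)-\Psi(v)$. Along any Lipschitz path $v(t)$ we have $\dot\psi=\langle T(x,v),\dot z\rangle$.

The map $z(\cdot)$ is constant on the segment from $z(v)-x$ to $v$, so $\psi(v)=\psi(z(v)-x)$. Differentiating both sides along the path gives
$$\langle T(x,v)-P(2z-x),\dot z\rangle=0\quad\text{almost everywhere}.\tag{8}$$

*Step 2.* Call $z\in\partial C$ *round* if it lies on a closed ball $B\subset C$ of some radius $r>0$. It then has a unique outward unit normal $\nu$. Fix such a point and $t>0$. Put $w=2z-x$ and $\delta=P(w+t\nu)-P(w)$, and let $h$ be the component of $\delta$ orthogonal to $\nu$.

Let $\Delta_s=P(z+t\nu+sh)-z$ for small $s>0$. Integrating (8) along the path $v=z-x+t\nu+sh$ gives $\langle\delta,\Delta_s\rangle=o(s)$. On the other hand, the distance from $z+t\nu+sh$ to $C$ is at most its distance to $B$. Squaring, we find
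$$-2t\langle\nu,\Delta_s\rangle+\|sh-\Delta_s\|^2\le\frac{t}{t+r}s^2\|h\|^2+O(s^4).$$
Both terms on the left are nonnegative. Hence $\langle\nu,\Delta_s\rangle=O(s^2)$, and
$$\langle\delta,\Delta_s\rangle\ge s\|h\|^2\Big(1-\sqrt{t/(t+r)}\Big)-o(s).$$
This forces $h=0$.

Thus $\delta=\theta\nu$, and $\theta\ge0$ because $P$ is monotone. Suppose that $\theta>0$. Since $P(w)+\theta\nu\in C$, we get
$$\langle\nu,w\rangle\le\langle\nu,P(w)\rangle<\langle\nu,z\rangle\le\langle\nu,w\rangle,$$
which is absurd. So $\delta=0$ for every $t>0$, and (3) gives $\nu\in N(P(2z-x))$.

*Step 3.* We claim that
$$N(z)\subset N(P(2z-x))\qquad\text{for all }x,z\in C.\tag{9}$$
Place the origin in $\operatorname{int}C$ and let $\gamma$ be the gauge of $C$. If $\gamma(u)>0$ and $\gamma$ has a second-order expansion at $u$, then $u/\gamma(u)$ is round, with normal direction $\nabla\gamma(u)$. For $z\in\partial C$ we have $N(z)=\mathbb R_+\partial\gamma(z)$. By the first two theorems quoted in Section 2, this cone is generated by limits of normals at round points tending to $z$. Since $N$ has a closed graph and convex values, (9) follows from Step 2.

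*Step 4.* Let $z$ be round with normal $\nu$, and let $\langle u,\nu\rangle>0$. Then $x=z-\varepsilon u\in C$ for some $\varepsilon>0$. Put $y_j=P(x+2^j\varepsilon u)$, so that $y_0=z$. We have
$$x+2^{j+1}\varepsilon u\in 2y_j-x+N(y_j).$$
By (9) and (3), $y_{j+1}=P(2y_j-x)$ and $N(y_j)\subset N(y_{j+1})$. Hence $\langle\nu,y_j\rangle=\langle\nu,z\rangle$ for all $j$. The projection inequality also gives
$$\langle u,c-y_j\rangle\le\frac{\|c-x\|^2}{2^{j+2}\varepsilon}\qquad\text{for all }c\in C.$$

Now let $z'$ be round with normal $\nu'$, and suppose that $\langle\nu,\nu'\rangle>0$. Take $u=\nu'-\varepsilon'\nu$ with $\varepsilon'>0$ small, and take $c=z'$. Since $\langle\nu',z'-y_j\rangle\ge0$, letting $j\to\infty$ gives $\langle\nu,z'\rangle\ge\langle\nu,z\rangle$. So $\nu\in N(z')$, that is, $\nu=\nu'$.

Distinct normals at round points therefore have nonpositive inner products. In particular, there are finitely many of them. Let $D\supset C$ be the intersection of the corresponding supporting half-spaces. Round points are dense in $\partial C$, because a nearest boundary point to an interior point is round. They all lie on $\partial D$. If $D\ne C$, a segment from $\operatorname{int}C$ to $D\setminus C$ would meet $\partial C$ in $\operatorname{int}D$, a contradiction. Hence $C=D$. ■

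The next lemma turns a nonzero circulation into a periodic motion that is monotone on average at every time lag.

**Lemma 3.5.** *Suppose that $T(\bar x,\cdot)$ is not a gradient field for some $\bar x\in\operatorname{int}C$. Then there are $p,c>0$ and $p$-periodic functions $x\in C^{1,1}$ and $v\in C^\infty$, with $x(t)\in\operatorname{int}C$ and $\dot x=T(x,v)-x$, such that:*

(i) $\displaystyle\int_0^p\langle x(t+h)-x(t),v(t+h)-v(t)\rangle\,dt\le-ch^2$ *for* $0\le h\le p/2$;

(ii) *on a closed interval of length $3p/4$, both $x+v$ and $x+2v$ lie in $\operatorname{int}C$.*

*Proof.* Normalize so that $\bar x=0$ and a nearest boundary point is $2\nu$, with $\|\nu\|=1$. The field $d=T(0,\cdot)$ satisfies
$$d(v)=2v\ \ (\|v\|\le1),\qquad d(\sigma\nu)=2\nu\ \ (\sigma\ge1).\tag{10}$$
Since $d$ is not a gradient, some smooth loop, suitably oriented, has $\oint\langle d(v),\mathrm dv\rangle<0$. By adding a path and its reverse, we may let this loop start and end at $0$.

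*Step 1: the frozen equation $\dot\xi=d(v)$.* We define a smooth periodic $v$, and a periodic $\xi$ with $\xi(0)=0$, in four consecutive stages. In each stage $v$ vanishes near the endpoints.

1. On $[-\ell-1,\ell+1]$, let $v=\sigma(t)\nu$ with $|\sigma|\le1$. We require $\sigma=-1$ on $[-\ell,-1]$, $\sigma<1$ on $[-1,0)$, and $\sigma=1$ on $[0,\ell]$.
2. Let $v$ run through the loop, in a way independent of $\ell$.
3. Using $\|v\|\le1$, move $\xi$ along a segment back to $\xi(-\ell-1)$.
4. Let $v=0$, for so long that this stage takes at least three quarters of the period $p$.

Put $\zeta=\langle\nu,\xi\rangle$. Then $\zeta(t)\ge2|t|-4$ on $[-\ell,\ell]$. On the rest of the period, $\zeta\ge2\ell-O(1)$. We fix $\ell$ so large that $\zeta>2$ outside $(-\ell+2,\ell-2)$ modulo $p$.

Define
$$I(h)=-\int_0^p\langle\xi(t+h)-\xi(t),v(t+h)-v(t)\rangle\,dt.$$
Stages 1, 3 and 4 have zero circulation by (10). So $I(h)/h^2$ has a positive limit at $0$, and $I(h)\ge c_0h^2$ on some interval $[0,h_1]$, with $c_0>0$ and $0<h_1<1$.

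Take a smooth bump $\chi\ge0$, $\chi\not\equiv0$, supported in $(0,h_1)$ and extended periodically. Replace $v$ by $v+M\chi\nu$, where $M>0$. By (10), *this does not change $\xi$*. It adds to $I(h)$ the quantity
$$M\int_0^{h_1}\chi(s)\,[\zeta(s+h)+\zeta(s-h)-2\zeta(s)]\,ds.$$
For $h\le\ell-1$, the bracket equals $2\int_0^h(1-\sigma(s-r))\,dr$. This is nonnegative, and it is positive when $h>s$. For $\ell-1\le h\le p/2$, the bracket is positive because $\zeta(s\pm h)>2>\zeta(s)$.

The added quantity is thus nonnegative on $[0,p/2]$ and positive on $[h_1,p/2]$. For large $M$, we obtain $I(h)\ge c_1h^2$ on all of $[0,p/2]$, with $c_1>0$.

*Step 2: the true equation.* For small $\varepsilon>0$, solve
$$\dot\xi_\varepsilon=T(\varepsilon\xi_\varepsilon,v)-\varepsilon\xi_\varepsilon$$
over one period, starting from $\xi_\varepsilon(-\ell-1)=\xi(-\ell-1)$. Then $\xi_\varepsilon-\xi=O(\varepsilon)$ in $C^1$.

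In stage 4 the equation reads $\dot\xi_\varepsilon=2v$ as long as $v$ is small. Adding to $v$ a fixed smooth bump supported there, times a vector of size $O(\varepsilon)$, therefore makes $\xi_\varepsilon$ periodic. Call the resulting input $v_\varepsilon$.

These changes are small in $C^1$, so they alter $I(h)$ by $O(\varepsilon)h^2$. The functions $\varepsilon\xi_\varepsilon(t/\varepsilon)$ and $v_\varepsilon(t/\varepsilon)$, of period $\varepsilon p$, have all the required properties. ■

**Theorem 3.3.** *Suppose that the closed convex set $C\subset\mathbb R^n$ is not a non-obtuse polyhedron. Then there are $k$ and a strongly monotone Lipschitz operator $A$ on $\mathbb R^{n+k}$ such that, on $C\times\mathbb R^k$, the equation $\dot X=\Phi(X)$ has a nonconstant asymptotically stable periodic orbit and $A$ has a trap.*

*Proof.* By Lemma 3.4, we can take $x$, $v$ and $p$ from Lemma 3.5. Below, $\Delta$ denotes the difference of values at two times $t$ and $s$, and $\delta$ is their distance modulo $p$.

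*Step 1: making the motion monotone for every pair of times.* Let $q(t,s)=\langle\Delta x,\Delta v\rangle$. By Lemma 3.5(i), the mean of $q(t+r,s+r)$ over $r$ is at most $-3c\delta^2$, for some new constant $c>0$.

Approximate $x$ and $v$ in $C^1$ by trigonometric polynomials of degree $m\ge1$, so that the corresponding function $\tilde q$ satisfies $|q-\tilde q|\le c\delta^2$. Put $k=2m$ and
$$\phi(t)=\big(\cos(2\pi jt/p),\ \sin(2\pi jt/p)\big)_{j=1}^m\in\mathbb R^k.$$
Then $\dot\phi=\Omega\phi$ for a skew matrix $\Omega$, and $\tilde q=\langle Q\Delta\phi,\Delta\phi\rangle$ for a symmetric matrix $Q$. Define
$$Q_r=e^{-r\Omega}Qe^{r\Omega},\qquad\bar Q=\frac1p\int_0^pQ_r\,dr,\qquad Y=\frac1p\int_0^prQ_r\,dr.$$
The mean of $\tilde q(t+r,s+r)$ is $\langle\bar Q\Delta\phi,\Delta\phi\rangle$, which is therefore at most $-2c\delta^2$. Integration by parts gives $Y\Omega-\Omega Y=Q-\bar Q$.

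For $M>\|Y\|$, choose an invertible matrix $B$ with $B^TB=4(MI-Y)$. Put $w=B\phi$ and $u=\dot w/2$. Then
$$\langle\Delta w,\Delta u\rangle=-2\langle Y\Omega\Delta\phi,\Delta\phi\rangle=\langle(\bar Q-Q)\Delta\phi,\Delta\phi\rangle.$$
Hence $\Gamma=(x,w)$ and $V=(v,u)$ satisfy
$$\langle\Delta\Gamma,\Delta V\rangle=q-\tilde q+\langle\bar Q\Delta\phi,\Delta\phi\rangle\le-c\delta^2.\tag{11}$$
From now on $T$ refers to $C\times\mathbb R^k$, so that $\dot\Gamma=T(\Gamma,V)-\Gamma$. Since $B$ is invertible, $\|\Delta\Gamma\|$ is comparable to $\delta$.

*Step 2: the operator.* Every point within distance $r$ of the curve can be written as $X=\Gamma(s)+Z$, with $Z\perp\dot\Gamma(s)$ and $\|Z\|\le r$. For such a point, define
$$A(X)=-V(s)+\Lambda Z.$$
By (11) and the $C^{1,1}$ regularity of $\Gamma$, there are constants $\mu,L,c_2>0$ such that any two representations satisfy
$$-\langle\Delta\Gamma,\Delta V\rangle\ge\mu\|\Delta\Gamma\|^2,\qquad\|\Delta V\|\le L\|\Delta\Gamma\|,\qquad|\langle\Delta\Gamma,\Delta Z\rangle|\le c_2r\|\Delta\Gamma\|^2.$$
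Take $\Lambda=1+L^2/(2\mu)$, and then $r$ small. We obtain
$$\langle\Delta X,\Delta A\rangle\ge(\mu-\Lambda c_2r)\|\Delta\Gamma\|^2-L\|\Delta\Gamma\|\|\Delta Z\|+\Lambda\|\Delta Z\|^2\ge\frac\mu4\|\Delta\Gamma\|^2+\|\Delta Z\|^2.$$
Since $\|\Delta A\|\le L\|\Delta\Gamma\|+\Lambda\|\Delta Z\|$, the pair $(s,Z)$ is unique and depends on $X$ in a Lipschitz way. Moreover, $A$ is Lipschitz and strongly monotone on this tube.

For small $\gamma>0$, the map $I-\gamma A$ is a strict contraction on the tube. Extending it by Kirszbraun's theorem extends $A$ to a strongly monotone Lipschitz operator on $\mathbb R^{n+k}$. By construction, $\dot\Gamma=\Phi(\Gamma)$.

*Step 3: attraction.* Along a solution $X=\Gamma(s)+Z$ in the tube,
$$\frac12\frac{d}{dt}\|Z\|^2=\langle Z,\Phi(X)-\Phi(\Gamma(s))\rangle.$$
The Lipschitz bounds for $T$ show that this is at most $(2+2\Lambda)\|Z\|^2\le4\Lambda\|Z\|^2$. When $s$ lies in the interval of Lemma 3.5(ii) and $Z$ is small, no constraint is active, and the expression equals $-2\Lambda\|Z\|^2$.

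By Gronwall's inequality, $s(t)=s(0)+t+O(\|Z(0)\|)$ on $[0,p]$. So the second estimate applies for a time at least $3p/4-O(\|Z(0)\|)$. Since $\frac14\cdot4\Lambda-\frac34\cdot2\Lambda=-\Lambda/2$, we get
$$\|Z(p)\|\le e^{-\Lambda p/4}\|Z(0)\|$$
for all small $Z(0)$. The orbit is therefore asymptotically stable.

For an $\eta$-solution, Gronwall's inequality gives $\|Z(p)\|\le e^{-\Lambda p/4}\|Z(0)\|+O(\eta)$, and $\|Z(t)\|=O(\|Z(0)\|+\eta)$ on $[0,p]$. Hence, for small $\eta$, every $\eta$-solution starting close enough to the orbit stays in a prescribed thin tube around it. The solution of the variational inequality is a zero of $\Phi$, and a thin tube contains no such zero. This gives the trap. ■

Call a set *stepsize-free* if, on this set, every trajectory of (1) converges to $\hat x$ whenever Assumption 3.1 holds.

**Corollary 3.1.**

(i) *A polyhedron is stepsize-free if and only if it is non-obtuse.*

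(ii) *For a closed convex set $C\subset\mathbb R^n$, the sets $C\times\mathbb R^k$ are stepsize-free for all $k\ge0$ if and only if $C$ is a non-obtuse polyhedron.*

*Proof.* If $C$ is non-obtuse, so is $C\times\mathbb R^k$, and Theorem 3.1 applies. For the converses, use Lemma 2.1 with Theorem 3.2, and Theorem 3.3. Then apply Lemma 3.3 with $\alpha(t)=(\beta_0/\lambda)(1+t)^{-1/4}$. ■

**Remark 3.1.** In all these counterexamples, Lemma 3.2 shows that the one-step system converges for the same $F$ and $\alpha$, with any constant stepsize. The failure is due to the second step alone.

**Remark 3.2.** The failure carries over to algorithm REA1 of [1], namely $x^{j+1}=x^j+\tau_j(y^j-x^j)$. Suppose that $\lambda$ is constant and that $\lambda\alpha_j$ and $\tau_j$ are uniformly small. Then the piecewise linear interpolant of the iterates is an $\eta$-solution near $K$. So iterates starting in $U$ remain in $K$.

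## 4. EXAMPLES

**Example 4.1.** Affine subspaces, half-spaces, boxes, orthants, the standard simplex and products of these sets are non-obtuse. On them, (1) converges under Assumption 3.1. Once $\lambda\alpha\le1$, it is exactly the one-step system with stepsize $\lambda(2-\lambda\alpha)$.

**Example 4.2.** The numerical experiment of [1] uses
$$C=\Big\{x\in[-5,5]^5:\ \sum_ix_i\ge1\Big\}.$$
The facets $\sum_ix_i=1$ and $x_1=-5$ are adjacent, and their unit normals have inner product $1/\sqrt5>0$. So Theorem 3.2 applies to this set. It also applies to the $\ell^1$-ball for $n\ge3$, where adjacent normals have inner product $(n-2)/n$. Theorem 3.3 applies to every Euclidean ball of dimension at least two.

## 5. CONCLUSION

For monotone Lipschitz variational inequalities in finite dimension, we have determined the polyhedra on which the two-step regularized dynamics converges with every constant stepsize. We have also determined the closed convex sets on which this holds after any number of free variables is added. In both cases the answer is the class of non-obtuse polyhedra, on which the second step only rescales the first.

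Our counterexamples place no restriction on the product of $\lambda$ and the Lipschitz constant of $F$, and they do not conflict with the vanishing-stepsize theorem of [1]. We have not decided which non-polyhedral sets need the free variables in Theorem 3.3.
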